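# Isotropic total variation denoising in $M^{1+o(1)}\varepsilon^{-1/4}$ operations by a dual-based decomposition method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider isotropic total variation denoising with a quadratic data term on a graph whose $M$ edges are grouped into blocks of bounded size. To reach a normalized accuracy $\varepsilon$, the known estimates require order $\varepsilon^{-1}$ iterations of dual block descent and order $\varepsilon^{-1/2}$ iterations of dual FISTA. We give a deterministic method that reaches normalized duality gap $\varepsilon$ in $M^{1+o(1)}\varepsilon^{-1/4}$ arithmetic operations, provided that $1/\varepsilon$ and the scaled data are polynomially bounded in $M$. The method applies proximal steps to the dual blocks near the boundary and updates the other blocks along cycles of the graph. We also show that a smaller exponent on bounded-degree graphs would improve on the conjugate gradient estimate for truss systems with bounded solutions.

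*Keywords:* Dual-based methods; Total variation denoising; Rate of convergence; Minimum-ratio cycles

## 1. Introduction

### 1.1. The basic setting

Let $\mathbf B$ be the edge–vertex incidence matrix of a graph with $n$ vertices and $M\ge2$ edges. The edges are partitioned into $m$ blocks, and $\mathbf B_j$ consists of the rows in block $j$. Given $\mathbf b\in\mathbb R^n$ and $\theta>0$, we study the problem

$$(\mathrm P)\qquad \min_{\mathbf x\in\mathbb R^n}\Big\{P(\mathbf x)\equiv\tfrac12\|\mathbf x-\mathbf b\|^2+\theta\sum_{j=1}^m\|\mathbf B_j\mathbf x\|\Big\},$$

where the norms are Euclidean. Its solution and optimal value are denoted by $\mathbf x^*$ and $P_{\rm opt}$. The main example is the isotropic image denoising model of Rudin, Osher and Fatemi [17].

Let $L$ be twice the maximal degree, so that $\|\mathbf B\|^2\le L$. Errors are measured as multiples $\varepsilon\Gamma$ of

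$$\Gamma=mL\theta^2 .$$

This is the scale in the standard estimate for dual FISTA [1,2], whose $k$th primal iterate satisfies

$$\|\mathbf x^k-\mathbf x^*\|^2\le \frac{4\Gamma}{(k+1)^2}.\tag{1.1}$$

**Assumption 1.** For fixed constants $d$ and $C$:

- the graph has no isolated vertices, and every block has at most $d$ edges;
- $\|\mathbf b\|_\infty\le\theta M^C$ and $M^{-C}\le\varepsilon\le1$.

The symbols $O(\cdot)$ and $o(1)$ may depend on $d$ and $C$. Running times count arithmetic operations, including square roots.

In Sections 2 and 3 we divide $\mathbf x$ and $\mathbf b$ by $\theta\sqrt L$, and the objective by $\theta^2L$. With $\mathbf A=\mathbf B/\sqrt L$, this gives

$$P(\mathbf x)=\tfrac12\|\mathbf x-\mathbf b\|^2+\sum_j\|\mathbf A_j\mathbf x\|,\qquad\|\mathbf A\|\le1,\qquad \Gamma=m.$$

Define

$$Y=\{\mathbf y:\|\mathbf y_j\|\le1,\ j=1,\dots,m\},\qquad \mathcal L(\mathbf x,\mathbf y)=\tfrac12\|\mathbf x-\mathbf b\|^2+\langle\mathbf y,\mathbf A\mathbf x\rangle .$$

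Then $P(\mathbf x)=\max_{\mathbf y\in Y}\mathcal L(\mathbf x,\mathbf y)$. The minimizer of $\mathcal L(\cdot,\mathbf y)$ is $\mathbf b-\mathbf A^T\mathbf y$, so the dual problem is

$$(\mathrm D)\qquad\max_{\mathbf y\in Y}\Big\{q(\mathbf y)\equiv\langle\mathbf y,\mathbf A\mathbf b\rangle-\tfrac12\|\mathbf A^T\mathbf y\|^2\Big\}.$$

Its optimal value is $q_{\rm opt}=P_{\rm opt}$.

### 1.2. Paper layout

Our main result, Theorem 3.5, states that under Assumption 1 a duality gap of $\varepsilon\Gamma$ can be reached in $M^{1+o(1)}\varepsilon^{-1/4}$ operations. Thus, for polynomially bounded $k$, the work of $k$ FISTA iterations times a factor $M^{o(1)}$ gives an error of order $\Gamma/k^4$. This holds both for the primal objective and for the squared distance to $\mathbf x^*$.

Section 2 describes the method and Section 3 analyzes it. Section 4 treats pixel grids and relates the exponent $1/4$ to the conjugate gradient method. The method uses an elaborate graph data structure, and we make no claim about its practical speed.

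### 1.3. Literature review

Beck, Tetruashvili, Vaisbourd and Shemtov [3] proved an $O(1/k)$ bound on the squared primal error of dual block descent. They applied it to a three-term decomposition of the isotropic total variation and compared it numerically with dual FISTA. Rates of order $1/k^2$ are given in [1,2,5], and for two-term decompositions in [6]. To our knowledge, $\varepsilon^{-1/2}$ is the best published dependence on the accuracy among bounds for (P) that are almost linear in $M$.

When every block is a single edge, (P) is the anisotropic model, which is solved by parametric maximum flow [4,12]. For the isotropic model, interior point methods [11] depend logarithmically on $\varepsilon$, but their estimates require order $\sqrt M$ Newton steps. Chin et al. [10] obtained time $\tilde O(M^{4/3}\delta^{-8/3})$ for relative accuracy $\delta$, and Kyng et al. [14] obtained almost linear time at low accuracy. For the related multi-commodity flow problem, Chen, Graur and Sidford [7] combine an outer first-order method with fast single-commodity flow solvers.

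We use the following ideas from earlier work:

- Dual descent along cycles appears in [13]. Descent along minimum-ratio cycles with lazily refreshed gradients comes from [9], and we use the data structure of [8].
- Powers of logarithmic order are a standard substitute for a maximum in flow problems; see [14] for high-power objectives.
- Accelerating a method whose cost depends on an average condition number is the principle of [16]. Lemma 3.2 contains a standard inexact acceleration argument; compare [18].

The new ingredients are a primal–dual relation that lets a barrier parameter $\mu$ decrease by a constant factor per stage, and a decomposition of the blocks that gives each stage condition number $O(1+\mu^{-1/2})$. The barrier is designed so that each subproblem has polylogarithmic average condition number throughout its level set.

## 2. A dual-based decomposition method

### 2.1. The stage problem

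Let $\mu_0=\max\{1,\max_j\|\mathbf A_j\mathbf b\|\}$. The method has $R$ stages, where $R$ is the least integer with $12\mu_0(3/4)^R\le\varepsilon$. Set

$$\Lambda=13+2R,\qquad p=\lceil\log_2(10\Lambda m)\rceil .$$

By Assumption 1, the numbers $R$, $\Lambda$ and $p$ are $O(\log M)$.

The *slack* of a block is $s(\mathbf y_j)=1-\|\mathbf y_j\|^2$. A stage starts from a parameter $\mu\in(0,\mu_0]$ and a center $\mathbf c\in\operatorname{int}Y$, with slacks $\sigma_j=s(\mathbf c_j)$. It approximately minimizes

$$F(\mathbf y)=\Phi(\mathbf y)+\sum_j\Psi_j(\mathbf y_j),\qquad \Phi(\mathbf y)=-q(\mathbf y)+\mu\sum_j\frac{\|\mathbf y_j-\mathbf c_j\|^2}{\sigma_j},\tag{2.1}$$

where

$$\Psi_j(\mathbf y_j)=\mu\big(-\log s(\mathbf y_j)+\pi_j(\mathbf y_j)\big),\qquad \pi_j(\mathbf y_j)=\Big(\frac{\sigma_j}{2s(\mathbf y_j)}\Big)^p.$$

We put $\Psi_j=\infty$ outside the open unit ball. Since $s$ is concave and at most 1, both terms of $\Psi_j$ are convex and nonnegative. The unique minimizer of $F$ is denoted by $\hat{\mathbf y}$.

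Define

$$\tau=\tfrac12\min\{1,\mu^{1/4}\},\qquad h_j=\frac{\mu}{4\tau^2\sigma_j},\qquad S=\{j:h_j<1\}.$$

The blocks in $S$ are called *loose*, and the others *tight*. Loose blocks exist only if $\mu<1$, and therefore

$$\mu/\sigma_j^2=h_j^2\le h_j\qquad(j\in S).\tag{2.2}$$

The stage works in the Euclidean norm given by

$$\|\mathbf v\|_h^2=2\|\mathbf A_S^T\mathbf v_S\|^2+4\sum_{j=1}^m h_j\|\mathbf v_j\|^2,$$

where the subscript $S$ selects the loose blocks.

### 2.2. Step types

Given the current iterate and an extrapolated point $\mathbf w$, an iteration minimizes the model

$$G(\mathbf y)=\Phi(\mathbf w)+\langle\nabla\Phi(\mathbf w),\mathbf y-\mathbf w\rangle+\tfrac12\|\mathbf y-\mathbf w\|_h^2+\sum_j\Psi_j(\mathbf y_j)\tag{2.3}$$

to within a tolerance $\eta$. Up to an additive constant,

$$G(\mathbf y)=\|\mathbf A_S^T(\mathbf y_S-\mathbf w_S)\|^2+\sum_j\varphi_j(\mathbf y_j),$$

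where

$$\varphi_j(\mathbf y_j)=2h_j\|\mathbf y_j-\mathbf v_j\|^2+\Psi_j(\mathbf y_j),\qquad \mathbf v_j=\mathbf w_j-\frac{\nabla_j\Phi(\mathbf w)}{4h_j}.$$

The model thus splits into one problem for each tight block and one joint problem for the loose blocks.

#### 2.2.1. The block proximal gradient step

For a tight block we minimize $\varphi_j$. This is a dual proximal gradient step as in [3], with a barrier in place of the constraint. Since $\Psi_j$ is radial, the minimizer is a nonnegative multiple of $\mathbf v_j$. We compute it to objective accuracy $\eta/(2m)$ by bisection on the part of that ray where $s\ge\sigma_j/4$. Lemma 3.2 will show that this part contains the minimizer.

#### 2.2.2. The cycle step

Keep only the edges of the loose blocks, and join every vertex to a new ground vertex. Each $\mathbf y_S$ extends uniquely to a circulation $\boldsymbol\xi$ on this graph, that is, a flow conserved at every vertex. With a suitable orientation, the ground edge of vertex $i$ carries $\xi_i=(\mathbf B_S^T\mathbf y_S)_i$.

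Regard each ground edge as an additional block, with

$$\varphi_i(\xi_i)=\frac{\big(\xi_i-(\mathbf B_S^T\mathbf w_S)_i\big)^2}{L},\qquad h_i=H_i=\frac2L.$$

The loose problem is now to minimize $g(\boldsymbol\xi)=\sum_i\varphi_i(\boldsymbol\xi_i)$ over circulations, where $i$ runs over the loose and ground blocks. Each $\varphi_i$ is $h_i$-strongly convex. For a loose block define the curvature estimate

$$H_j(\mathbf y_j)=1300p^2\big(1+\pi_j(\mathbf y_j)\big)h_j,$$

and set $T=n+1300p^2(1+10\Lambda)m$.

We use the fully dynamic minimum-ratio cycle data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [8]. The statement below includes the dynamic-tree routines that store the flow and detect its changes [8,9].

**Theorem 2.1** ([8,9]). *There are a number $\kappa=M^{-o(1)}\in(0,1]$ and a deterministic data structure with the following properties. It stores a flow $\boldsymbol\xi$ on a graph with $O(M)$ edges, slopes $\gamma_e$, lengths $\ell_e>0$, and a threshold $\beta>0$. The numbers $|\gamma_e|$, $\ell_e^{\pm1}$ and $\beta^{\pm1}$ are required to be polynomially bounded. It supports two operations.*

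- ***Refresh** an edge $e$: read $\xi_e$ and assign new values to $\gamma_e$ and $\ell_e$.*
- ***Step:** either certify that*
$$\langle\boldsymbol\gamma,\boldsymbol\Delta\rangle\ge-\sum_e\ell_e|\Delta_e|\quad\text{for all circulations }\boldsymbol\Delta,\tag{2.4}$$
*or add to $\boldsymbol\xi$ a circulation $\boldsymbol\Delta$ with*
$$\langle\boldsymbol\gamma,\boldsymbol\Delta\rangle=-\kappa\beta,\qquad\sum_e\ell_e|\Delta_e|\le\beta.\tag{2.5}$$
*In the second case, list the edges whose total absolute flow change since their last refresh is at least $\beta/\ell_e$.*

*Initialization and $t$ adaptively chosen operations that list $t'$ edges in total take time $(M+t+t')M^{o(1)}$.*

To *refresh block $i$* at resolution $\nu>0$, we refresh all of its edges and record its current flow $\bar{\boldsymbol\xi}_i$, called its *anchor*. Its edges receive the length $\ell_e$ equal to the least power of two that is at least $\sqrt{\nu H_i(\bar{\boldsymbol\xi}_i)}$. They receive slopes satisfying

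$$|\gamma_e-\partial_e\varphi_i(\bar{\boldsymbol\xi}_i)|\le\kappa\ell_e/4 .$$

> **Cycle descent.** Start from the circulation of the current iterate. For $\nu=\mu,\mu/2,\mu/4,\dots$, perform the following round.
>
> - Initialize the data structure with $\beta=\kappa\nu/(8\sqrt d)$ and refresh all blocks.
> - Call Step until (2.4) is certified. After each call, refresh every block that contains a listed edge.
> - Stop if $9dT\nu\le\eta/2$.

### 2.3. The method

> **Dual Barrier Decomposition Method (DBD)**
>
> **Initialization.** $\mathbf x=\mathbf b$, $\mathbf c=\mathbf 0$, $\mu=\mu_0$.
>
> **General stage** ($r=0,1,\dots,R-1$).
>
> - Form (2.1), put $\mathbf y^{-1}=\mathbf y^0=\mathbf c$, and set
> $$\rho=\frac{\mu\,16^{-R}}{9\mu_0},\qquad\eta=\frac{\tau^2\mu\rho^2}{16},\qquad k=\Big\lceil\frac2\tau\log\frac{4\Lambda m}{\rho^2}\Big\rceil .$$
> - For $t=0,\dots,k-1$, let $G_t$ be the model (2.3) at
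> $$\mathbf w^t=\mathbf y^t+\frac{1-\tau}{1+\tau}(\mathbf y^t-\mathbf y^{t-1}).$$
> Use the two step types to find $\mathbf y^{t+1}$ with $G_t(\mathbf y^{t+1})\le\min G_t+\eta$.
> - Set $\mathbf c\leftarrow\mathbf y^k$, then $\mathbf x\leftarrow\frac12(\mathbf x+\mathbf b-\mathbf A^T\mathbf c)$ and $\mu\leftarrow\frac34\mu$.
>
> **Output.** $(\mathbf x,\mathbf c)$.

## 3. Convergence analysis

### 3.1. The primal–dual relation

For $\mathbf c\in\operatorname{int}Y$ define

$$W_{\mathbf c}(\mathbf y)=\sum_j\frac{\|\mathbf y_j-\mathbf c_j\|^2+s(\mathbf y_j)}{s(\mathbf c_j)}=\sum_j\frac{1+\|\mathbf c_j\|^2-2\langle\mathbf c_j,\mathbf y_j\rangle}{s(\mathbf c_j)}.$$

This function is affine in $\mathbf y$ and nonnegative on $Y$. We call $(\mathbf x,\mathbf c)$ *$\mu$-centered* if $\mathbf x\in\mathbf b-\mathbf A^TY$ and

$$\mathcal L(\mathbf x,\mathbf y)+\frac\mu2W_{\mathbf c}(\mathbf y)\le q(\mathbf c)+12\mu m\qquad\text{for all }\mathbf y\in Y.\tag{3.1}$$

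Dropping $W_{\mathbf c}$ and maximizing over $\mathbf y$ shows that such a pair satisfies

$$P(\mathbf x)-q(\mathbf c)\le12\mu m.\tag{3.2}$$

**Theorem 3.1** (*Primal–dual relation*). *Let $(\mathbf x,\mathbf c)$ be $\mu$-centered, with $\mu\le\mu_0$. Suppose that $\|\mathbf c^+-\hat{\mathbf y}\|\le\rho$ and that all slacks of $\mathbf c^+$ and $\hat{\mathbf y}$ are at least $4^{-R}$. Put $\mathbf x^+=\frac12(\mathbf x+\mathbf b-\mathbf A^T\mathbf c^+)$. Then $(\mathbf x^+,\mathbf c^+)$ is $\frac34\mu$-centered.*

**Proof.** The inclusion $\mathbf x^+\in\mathbf b-\mathbf A^TY$ follows from convexity of $Y$. Let $\hat{\mathbf x}=\mathbf b-\mathbf A^T\hat{\mathbf y}$. Fix $\mathbf y\in Y$ and put $\mathbf u=(\mathbf y+\mathbf c)/2$. Concavity of $s$ gives $s(\mathbf u_j)\ge\sigma_j/2$, so $\pi_j(\mathbf u_j)\le1$.

We expand the identity $\langle\nabla F(\hat{\mathbf y}),\mathbf u-\hat{\mathbf y}\rangle=0$. The term $-q$ contributes $q(\hat{\mathbf y})-\mathcal L(\hat{\mathbf x},\mathbf u)$. The logarithms contribute

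$$\mu\sum_j\frac{2\langle\hat{\mathbf y}_j,\mathbf u_j-\hat{\mathbf y}_j\rangle}{s(\hat{\mathbf y}_j)}=\mu m-\mu W_{\hat{\mathbf y}}(\mathbf u).$$

The remaining terms are convex and nonnegative. They therefore contribute at most their value at $\mathbf u$, which is at most $\mu m+\frac\mu4W_{\mathbf c}(\mathbf y)$. Hence

$$\mathcal L(\hat{\mathbf x},\mathbf u)+\mu W_{\hat{\mathbf y}}(\mathbf u)\le q(\hat{\mathbf y})+2\mu m+\frac\mu4W_{\mathbf c}(\mathbf y).$$

The left side is affine in $\mathbf u$. Multiply by two and use $\mathcal L(\hat{\mathbf x},\mathbf c)\ge q(\mathbf c)$ and $W_{\hat{\mathbf y}}(\mathbf c)\ge0$ to get

$$\mathcal L(\hat{\mathbf x},\mathbf y)+\mu W_{\hat{\mathbf y}}(\mathbf y)+q(\mathbf c)\le2q(\hat{\mathbf y})+4\mu m+\frac\mu2W_{\mathbf c}(\mathbf y).$$

On adding (3.1), both $q(\mathbf c)$ and $W_{\mathbf c}(\mathbf y)$ cancel. Convexity of $\mathcal L(\cdot,\mathbf y)$ then yields

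$$\mathcal L\Big(\frac{\mathbf x+\hat{\mathbf x}}2,\mathbf y\Big)+\frac\mu2W_{\hat{\mathbf y}}(\mathbf y)\le q(\hat{\mathbf y})+8\mu m.\tag{3.3}$$

It remains to replace $\hat{\mathbf y}$ by $\mathbf c^+$ in the three terms.

- On $\mathbf b-\mathbf A^TY$ we have $\|\nabla_{\mathbf x}\mathcal L\|\le2\sqrt m$, so the first term changes by at most $\sqrt m\rho$.
- On $Y$ we have $\|\nabla q\|\le(\mu_0+1)\sqrt m$, so $q$ changes by at most $(\mu_0+1)\sqrt m\rho$.
- Each numerator of $W$ lies in $[0,4]$ and changes by at most $4\rho$. Each denominator is at least $4^{-R}$ and changes by at most $2\rho$. Thus $W$ changes by at most $12m\rho\,16^R$.

The total change is at most $3\mu_0m\rho+6\mu m\rho\,16^R\le\mu m$. Therefore

$$\mathcal L(\mathbf x^+,\mathbf y)+\frac\mu2W_{\mathbf c^+}(\mathbf y)\le q(\mathbf c^+)+9\mu m,$$

which implies (3.1) with parameter $\frac34\mu$. □

### 3.2. Rate of convergence within a stage

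In this subsection and the next, we consider a stage that starts from a $\mu$-centered pair with all $\sigma_j\ge4^{-R}$. Define the level set

$$Z=\{\mathbf y:F(\mathbf y)+q_{\rm opt}\le10\Lambda\mu m\}.$$

On $\operatorname{int}Y$ we have $F(\mathbf y)+q_{\rm opt}\ge\mu\sum_j\pi_j(\mathbf y_j)\ge0$. Since $2^p\ge10\Lambda m$, every $\mathbf y\in Z$ satisfies

$$\sum_j\pi_j(\mathbf y_j)\le10\Lambda m,\qquad s(\mathbf y_j)\ge\sigma_j/4\quad(j=1,\dots,m).\tag{3.4}$$

Moreover, (3.2) gives

$$F(\mathbf c)+q_{\rm opt}\le(12+R\log4+1)\mu m\le\Lambda\mu m.\tag{3.5}$$

In particular $\hat{\mathbf y}\in Z$.

**Lemma 3.2.** *Suppose that $G_0,\dots,G_{t-1}$ have been minimized to within $\eta$. Then*

$$G_t\ge F,\qquad G_t(\mathbf y^t)+q_{\rm opt}\le10\Lambda\mu m.\tag{3.6}$$

*Consequently, every $\mathbf y$ with $G_t(\mathbf y)\le G_t(\mathbf y^t)$ belongs to $Z$. If $t=k$, then also $\|\mathbf y^k-\hat{\mathbf y}\|\le\rho$.*

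**Proof.** For a vector $\mathbf v$ write $E=\sum_jh_j\|\mathbf v_j\|^2$. Then

$$\langle\mathbf v,\nabla^2\Phi\,\mathbf v\rangle=\|\mathbf A^T\mathbf v\|^2+8\tau^2E.$$

Since $\|\mathbf A\|\le1$ and $h_j\ge1$ on tight blocks, $\|\mathbf A^T\mathbf v-\mathbf A_S^T\mathbf v_S\|^2\le E$. It follows that

$$\|\mathbf A^T\mathbf v\|^2\le2\|\mathbf A_S^T\mathbf v_S\|^2+2E,\qquad\|\mathbf v\|_h^2\le4\|\mathbf A^T\mathbf v\|^2+8E.$$

Using $\tau\le1/2$, we obtain

$$\tau^2\|\mathbf v\|_h^2\le\langle\mathbf v,\nabla^2\Phi\,\mathbf v\rangle\le\|\mathbf v\|_h^2.$$

Thus, in the norm $\|\cdot\|_h$, the function $F$ is $\tau^2$-strongly convex, each $G_i$ is 1-strongly convex, and

$$F(\mathbf y)\le G_i(\mathbf y)\le F(\mathbf y)+\frac{1-\tau^2}2\|\mathbf y-\mathbf w^i\|_h^2.\tag{3.7}$$

Put $\mathbf z^i=\mathbf y^{i-1}+(\mathbf y^i-\mathbf y^{i-1})/\tau$, so that $\mathbf w^i=(\mathbf y^i+\tau\mathbf z^i)/(1+\tau)$. Define

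$$V_i=F(\mathbf y^i)-F(\hat{\mathbf y})+\frac{\tau^2}2\|\mathbf z^i-\hat{\mathbf y}\|_h^2.$$

Fix $i<t$ and let $\mathbf u=(1-\tau)\mathbf y^i+\tau\hat{\mathbf y}$. Then

$$\mathbf w^i-\mathbf u=\tau\,\frac{\tau(\mathbf y^i-\hat{\mathbf y})+(\mathbf z^i-\hat{\mathbf y})}{1+\tau},\qquad \mathbf y^{i+1}-\mathbf u=\tau(\mathbf z^{i+1}-\hat{\mathbf y}).$$

Convexity of the squared norm and strong convexity of $F$ give

$$\frac{1-\tau^2}2\|\mathbf u-\mathbf w^i\|_h^2\le\frac{(1-\tau)\tau^2}2\big(\tau\|\mathbf y^i-\hat{\mathbf y}\|_h^2+\|\mathbf z^i-\hat{\mathbf y}\|_h^2\big),$$

$$F(\mathbf u)\le(1-\tau)F(\mathbf y^i)+\tau F(\hat{\mathbf y})-\frac{(1-\tau)\tau^3}2\|\mathbf y^i-\hat{\mathbf y}\|_h^2.$$

Adding these and using (3.7), we get $G_i(\mathbf u)-F(\hat{\mathbf y})\le(1-\tau)V_i$.

The value of $G_i$ at $(1-\frac\tau2)\mathbf y^{i+1}+\frac\tau2\mathbf u$ is at least $G_i(\mathbf y^{i+1})-\eta$. Strong convexity of $G_i$ therefore implies

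$$G_i(\mathbf y^{i+1})+\frac{1-\tau/2}2\|\mathbf y^{i+1}-\mathbf u\|_h^2\le G_i(\mathbf u)+\frac{2\eta}\tau .$$

Hence $(1-\frac\tau2)V_{i+1}\le(1-\tau)V_i+2\eta/\tau$, and so

$$V_{i+1}\le(1-\tau/2)V_i+4\eta/\tau .$$

Strong convexity of $F$ and (3.5) give $V_0\le2\Lambda\mu m$. By the choice of $\eta$,

$$V_t\le2\Lambda\mu m(1-\tau/2)^t+\tfrac12\mu\rho^2\le3\Lambda\mu m.\tag{3.8}$$

Next, $\mathbf y^t-\mathbf w^t=\tau(\mathbf y^t-\mathbf z^t)/(1+\tau)$, whence

$$\tfrac12\|\mathbf y^t-\mathbf w^t\|_h^2\le\tau^2\|\mathbf y^t-\hat{\mathbf y}\|_h^2+\tau^2\|\mathbf z^t-\hat{\mathbf y}\|_h^2\le2V_t.$$

By (3.7), $G_t(\mathbf y^t)\le F(\hat{\mathbf y})+3V_t$. Together with (3.5) and (3.8), this proves (3.6).

Finally, the choice of $k$ gives $V_k\le\mu\rho^2$. Since $\sigma_j\le1$, the function $F$ is $2\mu$-strongly convex in the standard norm. Thus $\|\mathbf y^k-\hat{\mathbf y}\|\le\rho$. □

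### 3.3. The cost of an iteration

An individual loose block may be badly conditioned, and the set of such blocks may change during an iteration. The next lemma bounds the sum of the condition numbers on the whole level set. This sum will determine the cost of cycle descent.

**Lemma 3.3.** *Let $\boldsymbol\xi$ be the circulation of a point $\mathbf y\in Z$. Then*

$$\sum_iH_i(\boldsymbol\xi_i)/h_i\le T.\tag{3.9}$$

*Moreover, for every loose or ground block $i$, the function $\varphi_i$ is smooth on the ball $\|\mathbf z-\boldsymbol\xi_i\|\le\sqrt{\mu/H_i(\boldsymbol\xi_i)}$, and on this ball*

$$\nabla^2\varphi_i(\mathbf z)\preceq H_i(\boldsymbol\xi_i)\mathbf I,\qquad H_i(\boldsymbol\xi_i)\le2H_i(\mathbf z).\tag{3.10}$$

**Proof.** Inequality (3.9) follows from (3.4). The other assertions are immediate for ground blocks.

Let $j\in S$. By (2.2), $H_j\ge1300p^2\mu/\sigma_j^2$, so the radius of the ball is at most $\sigma_j/(36p)$. On the ball, (3.4) gives

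$$|s(\mathbf z)-s(\mathbf y_j)|\le3\|\mathbf z-\mathbf y_j\|\le\frac{s(\mathbf y_j)}{2p}.$$

Hence $s(\mathbf z)\ge\sigma_j/8$, and $\pi_j(\mathbf z)$ is within a factor 2 of $\pi_j(\mathbf y_j)$. This proves smoothness and the second inequality in (3.10).

Writing $s=s(\mathbf z)$ and $\pi=\pi_j(\mathbf z)$, we have

$$\nabla^2\Psi_j(\mathbf z)=\frac{4\mu(1+p(p+1)\pi)}{s^2}\mathbf z\mathbf z^T+\frac{2\mu(1+p\pi)}s\mathbf I\preceq\frac{10p^2\mu(1+\pi)}{s^2}\mathbf I.$$

By (2.2), the last coefficient is at most $1280p^2(1+\pi_j(\mathbf y_j))h_j$. The quadratic part of $\varphi_j$ adds $4h_j\mathbf I$, and the first inequality follows. □

**Lemma 3.4.** *Under the hypothesis of Lemma 3.2, the steps of Section 2.2 minimize $G_t$ to within $\eta$ in $M^{1+o(1)}$ operations.*

**Proof.** The numbers $\mu^{\pm1}$, $1/\sigma_j$, $1/\tau$ and $1/\eta$ are polynomially bounded, and $\|\mathbf w^t\|\le3\sqrt m$.

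*Tight blocks.* The minimizer of $G_t$ belongs to $Z$ by Lemma 3.2. By (3.4), it lies in the segments searched by bisection. On these segments $\pi_j\le2^p\le20\Lambda m$, so $\varphi_j$ has polynomially bounded derivative. Each tight block therefore needs $O(\log M)$ bisection steps, and their total error is at most $\eta/2$.

*Progress of a cycle step.* Keep the tight blocks at their values in $\mathbf y^t$. As long as $g$ has not increased, every circulation visited comes from a point of $Z$. Lemma 3.3 then applies to the current circulation and to every anchor. In particular, all lengths and slopes are polynomially bounded as required in Theorem 2.1.

Before a step, every edge satisfies $\ell_e|\xi_e-\bar\xi_e|\le\beta$. By (2.5), this quantity is at most $2\beta$ along the whole segment from $\boldsymbol\xi$ to $\boldsymbol\xi+\boldsymbol\Delta$. Consider a block with common edge length $\ell$ and anchor curvature $H=H_i(\bar{\boldsymbol\xi}_i)$. Along the segment, its distance from the anchor is at most

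$$\frac{2\beta\sqrt d}\ell=\frac{\kappa\nu}{4\ell}\le\sqrt{\frac\mu H}.$$

By (3.10), its gradient differs from the gradient at the anchor by at most $H\kappa\nu/(4\ell)\le\kappa\ell/4$. Consequently,

$$|\partial_eg-\gamma_e|\le\kappa\ell_e/2\tag{3.11}$$

on the segment. Integrating and using (2.5), we obtain

$$g(\boldsymbol\xi+\boldsymbol\Delta)-g(\boldsymbol\xi)\le-\kappa\beta+\frac{\kappa\beta}2=-\frac{\kappa^2\nu}{16\sqrt d}.\tag{3.12}$$

By induction, $g$ never increases.

*Accuracy at the end of a round.* Let $\boldsymbol\xi^*$ be the optimal circulation and put $\boldsymbol\Delta=\boldsymbol\xi^*-\boldsymbol\xi$. Write $h_e=h_i$ for an edge $e$ in block $i$. Inequality (3.11) also holds at the final point $\boldsymbol\xi$. Combining it with (2.4) and strong convexity gives

$$g(\boldsymbol\xi)-g(\boldsymbol\xi^*)\le\sum_e\Big(\frac32\ell_e|\Delta_e|-\frac{h_e}2\Delta_e^2\Big)\le\frac98\sum_e\frac{\ell_e^2}{h_e}.$$

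By (3.10), $\ell_e^2\le4\nu H_i(\bar{\boldsymbol\xi}_i)\le8\nu H_i(\boldsymbol\xi_i)$. Hence (3.9) yields

$$g(\boldsymbol\xi)-g(\boldsymbol\xi^*)\le9dT\nu.\tag{3.13}$$

Cycle descent thus stops after $O(\log M)$ rounds, with error at most $\eta/2$.

*Cost of a round.* By (3.6), the first round starts with error at most $10\Lambda\mu m\le T\mu$. By (3.13), a later round at resolution $\nu$ starts with error at most $18dT\nu$. In both cases, (3.12) bounds the number of steps by $O(T/\kappa^2)=M^{1+o(1)}$.

Each step produces a length-weighted flow change of at most $\beta$. Each listed edge has accumulated at least $\beta$ since its last refresh, and is refreshed at once. So the number of listed edges is at most the number of steps. Each listed edge causes at most $d$ refreshes, and Theorem 2.1 completes the proof. □

### 3.4. The efficiency estimate

**Theorem 3.5** (*Main theorem*). *Under Assumption 1, DBD uses $M^{1+o(1)}\varepsilon^{-1/4}$ operations and returns a primal point $\mathbf x$ and a feasible dual point whose duality gap is at most $\varepsilon\Gamma$. In particular, in the original scaling,*

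$$\tfrac12\|\mathbf x-\mathbf x^*\|^2\le P(\mathbf x)-P_{\rm opt}\le\varepsilon\,mL\theta^2.$$

**Proof.** We show by induction that after $r$ stages the pair $(\mathbf x,\mathbf c)$ is $\mu_0(3/4)^r$-centered and all slacks of $\mathbf c$ are at least $4^{-r}$.

For $r=0$, this follows from $q(\mathbf 0)=0$, $W_{\mathbf 0}\equiv m$ and $\mathcal L(\mathbf b,\mathbf y)\le\mu_0m$ on $Y$.

Suppose that the claim holds for some $r<R$. Applying Lemmas 3.2 and 3.4 for $t=0,1,\dots$ shows that every model of the stage is minimized to within $\eta$. Hence $\mathbf y^k\in Z$ and $\|\mathbf y^k-\hat{\mathbf y}\|\le\rho$. By (3.4), all slacks of $\mathbf y^k$ and $\hat{\mathbf y}$ are at least $4^{-r-1}\ge4^{-R}$. Theorem 3.1 now gives the claim for $r+1$.

By (3.2), the final gap is at most $12\mu_0(3/4)^Rm\le\varepsilon m$. The bound on $\|\mathbf x-\mathbf x^*\|$ follows from strong convexity of $P$.

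In every stage $\mu>\varepsilon/12$, so $1/\tau=O(\varepsilon^{-1/4})$. The $R$ stages therefore contain $O(\varepsilon^{-1/4}\log^2M)$ iterations. Each costs $M^{1+o(1)}$ operations by Lemma 3.4. □

The table compares the estimates for reaching squared primal error $O(\varepsilon\Gamma)$ on a pixel grid. Logarithmic factors are omitted from the iteration counts.

| Method | Dependence of iteration count on $\varepsilon$ | Cost per iteration | Source |
|---|---|---|---|
| Dual cyclic block descent | $\varepsilon^{-1}$ | $O(M)$ local subproblems | [3] |
| Dual FISTA | $\varepsilon^{-1/2}$ | $O(M)$ | [1,2] |
| DBD, under Assumption 1 | $\varepsilon^{-1/4}$ | $M^{1+o(1)}$ | Theorem 3.5 |

## 4. Consequences

We now return to the original scaling.

### 4.1. Total variation on pixel grids

Consider a square or cubic grid with $N$ pixels, and let each block consist of the forward differences at one pixel. In two dimensions this is the model of [3, Section 4]. Here $M=\Theta(N)$ and $\Gamma=\Theta(\theta^2N)$.

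For polynomially bounded $\|\mathbf b\|_\infty/\theta$, Theorem 3.5 gives $\|\mathbf x-\mathbf x^*\|\le\theta$ in $N^{5/4+o(1)}$ operations. The corresponding count from (1.1) is $O(N^{3/2})$. For the mean squared error, the factor $N^{o(1)}$ can also be replaced by one that depends only on the accuracy.

**Corollary 4.1.** *On such a grid, let $N^{-C}\le\varepsilon\le1/2$ and $\|\mathbf b\|_\infty\le\theta\varepsilon^{-C}$. Then a point with $\|\mathbf x-\mathbf x^*\|^2\le\varepsilon\theta^2N$ can be computed in $O(N\varepsilon^{-1/4-o(1)})$ operations, where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $N$.*

**Proof.** Let $k=\lceil C_1\varepsilon^{-1/2}\rceil$, where $C_1\ge2$ is a large constant. If the side of the grid is at most $2k$, then $N\le\varepsilon^{-O(1)}$, and Theorem 3.5 gives the result directly.

Otherwise, partition the grid into boxes with sides between $k$ and $2k$. Enlarge each box by a margin of $3k$ within the grid. The enlarged boxes contain $O(N)$ pixels in total, and each has $\varepsilon^{-\Theta(1)}$ pixels. Apply Theorem 3.5 with accuracy $k^{-2}$ to the denoising problem on each enlarged box. Assemble $\mathbf x$ from the values on the original boxes. This has the stated cost.

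To bound the error, compare with dual FISTA started at zero, using the same step size on all problems. Its $k$th primal iterate at a pixel depends only on the data and the grid within $\ell_\infty$ distance $k+2$. The iterates for the global and the local problem therefore agree on each original box. Applying (1.1) to both problems and summing over the boxes gives $\|\mathbf x-\mathbf x^*\|^2=O(\theta^2N/k^2)$. A sufficiently large $C_1$ completes the proof. □

### 4.2. The exponent $1/4$ and conjugate gradients

Take a bounded-degree graph with $n$ vertices, none isolated. For $\mathbf z\in(\mathbb R^2)^n$ and an edge $e=vw$, write $\mathbf z_e=\mathbf z_v-\mathbf z_w$. Let $\mathbf u\in(\mathbb R^2)^n$ be polynomially bounded, with $\|\mathbf u_e\|\ge1$ for every edge. Put $\mathbf n_e=\mathbf u_e/\|\mathbf u_e\|$, and let $\mathbf t_e$ be a unit vector orthogonal to it. Define the symmetric matrix $\mathbf K$ by

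$$\langle\mathbf z,\mathbf K\mathbf z\rangle=\sum_e\frac{\langle\mathbf t_e,\mathbf z_e\rangle^2}{\|\mathbf u_e\|}.$$

After each $\mathbf z_v$ is rotated by a right angle, $\mathbf K$ is the stiffness matrix of a two-dimensional truss with joints $\mathbf u_v$, whose bars may cross. See [15] for the connection of truss and total variation matrices with general linear systems.

For $\lambda\ge1$, consider a system $(\mathbf I+\lambda\mathbf K)\mathbf z=\mathbf r$ whose solution satisfies

$$\|\mathbf z_v\|\le1\ \text{ for all }v,\qquad\lambda\langle\mathbf t_e,\mathbf z_e\rangle^2\le1\ \text{ for all }e.\tag{4.1}$$

At fixed root mean square accuracy, the conjugate gradient estimate for such a system is $O(n\sqrt\lambda)$ operations.

**Proposition 4.2.** *Suppose that, for every $C$, some algorithm attains the objective accuracy of Theorem 3.5 in $M^{1+o(1)}\varepsilon^{-a}$ operations on bounded-degree graphs with $d=2$. Let $0<\delta\le1/4$, with $\lambda$ and $1/\delta$ polynomially bounded in $n$. Then every system satisfying (4.1) can be solved to Euclidean error $O(\delta\sqrt n)$ in $n^{1+o(1)}\lambda^{2a}\delta^{-4a}$ operations.*

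**Proof.** Take two copies of the graph, one for each coordinate, and let the two copies of each edge form a block. Set

$$\theta=\lambda,\qquad\mathbf b=\mathbf u+\lambda\mathbf B^T\mathbf n+\delta\mathbf r.$$

We show that $\mathbf x=\mathbf u+\delta\mathbf z$ is nearly optimal. Define

$$\alpha_e=\frac{\delta\langle\mathbf t_e,\mathbf z_e\rangle}{\|\mathbf u_e\|},\qquad\omega_e=\frac{\delta\langle\mathbf n_e,\mathbf z_e\rangle}{\|\mathbf u_e\|},\qquad\mathbf y'_e=\mathbf n_e+\alpha_e\mathbf t_e,\qquad\mathbf y_e=\frac{\mathbf y'_e}{\|\mathbf y'_e\|}.$$

By (4.1), $\alpha_e^2\le\delta^2/\lambda$ and $|\omega_e|\le2\delta/\|\mathbf u_e\|\le1/2$. The duality gap of $(\mathbf x,\mathbf y)$ equals

$$\tfrac12\|\mathbf x-\mathbf b+\lambda\mathbf B^T\mathbf y\|^2+\lambda\sum_e\big(\|\mathbf x_e\|-\langle\mathbf y_e,\mathbf x_e\rangle\big).$$

The linear system gives $\mathbf b-\mathbf x=\lambda\mathbf B^T\mathbf y'$, and $\|\mathbf y_e-\mathbf y_e'\|\le\alpha_e^2/2$. The first term is therefore $O(\delta^4n)$.

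For the second term, write

$$\mathbf x_e=\|\mathbf u_e\|\big((1+\omega_e)\mathbf n_e+\alpha_e\mathbf t_e\big).$$

This vector has norm at most $\frac32\|\mathbf u_e\|$ and makes an angle of at most $2|\alpha_e\omega_e|$ with $\mathbf y_e$. Edge $e$ thus contributes at most $3\lambda\|\mathbf u_e\|\alpha_e^2\omega_e^2\le12\delta^4$.

It follows that $\|\mathbf x-\mathbf x^*\|=O(\delta^2\sqrt n)$. Run the assumed algorithm with $\varepsilon=\delta^4/\lambda^2$. Its output $\tilde{\mathbf x}$ satisfies the same bound, so $(\tilde{\mathbf x}-\mathbf u)/\delta$ is within $O(\delta\sqrt n)$ of $\mathbf z$. □

For $a=1/4$, the proposition recovers the factor $\sqrt\lambda$ of conjugate gradients. Any smaller exponent for general bounded-degree graphs would lower that power while keeping the dependence on $n$ almost linear. This is a reduction rather than an unconditional lower bound, and it leaves open whether planar grids admit a smaller exponent.
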